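# A Direct Proof that Maximin Learning of Ranking Preference Formulas is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group's preferences over a combinatorial domain can be aggregated by learning one model from the comparisons its members supply. Huelsman and Truszczyński showed that, with the domain as part of the input, it is NP-complete to decide whether some ranking preference formula satisfies at least $k$ comparisons of every member. Their proof passes through an auxiliary problem about consistent sets of comparisons, and uses connected components, a quotient graph, an acyclicity test and a topological sort. We prove the same theorem with none of these. We keep their encoding of clauses, but use the preference formula itself as the witness. The only outside result needed is the NP-hardness of SAT.

## 1 INTRODUCTION

The members of an office must agree on a standard laptop. There are too many combinations of screen, processor, memory and keyboard for anyone to rank, so each member reports a few comparisons: this configuration is better than that one, these two are equally good. The office wants a single, compactly written ranking that respects at least $k$ comparisons from each member.

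Huelsman and Truszczyński [5] study this task when the ranking is written as a *ranking preference formula* (RPF). Their main theorem is that the decision problem, called LRPF, is NP-complete. They prove it in three stages. First, they show that it is NP-complete to decide whether enough comparisons can be selected without creating an inconsistency. Second, they convert any consistent selection into an RPF. Third, they use the conversion to transfer both membership and hardness to LRPF.

Much of that work goes into deciding whether a set of comparisons comes from an order, and then recovering the order. In this paper we show that neither task is needed. For membership in NP we may start from a solution, which already orders the alternatives, and shorten it. For hardness, a truth assignment already splits the alternatives into better and worse, and one formula expresses the split.

The next section gives the definitions, and the third contains the entire proof. The fourth compares it with the original and recovers the auxiliary results of [5]. The fifth discusses related works, and the sixth concludes.

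## 2 BACKGROUND

We use the definitions of [5]. A *combinatorial domain* is given by a finite set $\mathcal V$ of attributes, each with a finite set of values. An *alternative* $\alpha$ is a tuple with one value $\alpha[v]$ for each $v\in\mathcal V$. Properties of alternatives are expressed by propositional formulas over atoms $x_{v,d}$, where $x_{v,d}$ is true of $\alpha$ exactly when $\alpha[v]=d$. In particular, for a set $B$ of alternatives, the formula

$$[B]=\bigvee_{\beta\in B}\ \bigwedge_{v\in\mathcal V}x_{v,\beta[v]}$$

is true of the members of $B$ and of no other alternative. The empty disjunction is false.

An RPF is a tuple of formulas $\Phi=(\varphi_1,\dots,\varphi_p)$. The *satisfaction degree* $s_\Phi(\alpha)$ is the least $i$ such that $\varphi_i$ is true of $\alpha$, or $p+1$ if there is none. Smaller degrees are better.

An *example* is a triple $(\alpha,\beta,\succ)$, called *strict*, or a triple $(\alpha,\beta,\approx)$. The RPF $\Phi$ *satisfies* the former if $s_\Phi(\alpha)<s_\Phi(\beta)$, and the latter if $s_\Phi(\alpha)=s_\Phi(\beta)$.

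## 3 COMPLEXITY

In this section we state the learning problem and prove the main theorem of [5], which is Proposition 3 there.

**Problem 1** (Learn-RPF, or LRPF)**.** *The input is a combinatorial domain, an integer $k\ge 0$, and sets of examples $\varepsilon_1,\dots,\varepsilon_m$ over the domain, one per agent. Decide whether there is a solution, that is, an RPF satisfying at least $k$ examples of each $\varepsilon_i$.*

**Proposition 1.** *LRPF is NP-complete.*

*Proof.* (Membership) Let $A$ be the set of alternatives occurring in the examples, and suppose $\Phi$ is a solution. Let $d_1<\dots<d_q$ be the values of $s_\Phi$ on $A$, and put

$$\Psi=([B_1],\dots,[B_q]),\qquad B_j=\{\alpha\in A: s_\Phi(\alpha)=d_j\}.$$

On $A$, passing from $\Phi$ to $\Psi$ replaces degree $d_j$ by $j$. This changes no comparison, so $\Psi$ is a solution too. It writes out each member of $A$ once, so its size is polynomial in the input. Hence it suffices to guess an RPF of polynomial size, evaluate it on $A$, and count the satisfied examples of each agent.

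(Hardness) We reduce from SAT, the NP-hard problem of deciding whether a CNF formula is satisfiable [4, 6]. Let $F$ have clauses $C_1,\dots,C_m$. Take one binary attribute for each literal $\ell$ over the variables of $F$, and let $\alpha_\ell$ be the alternative with value 1 on that attribute alone. Writing $\bar\ell$ for the complement of $\ell$, put

$$e_\ell=(\alpha_\ell,\alpha_{\bar\ell},\succ),\qquad \varepsilon_i=\{e_\ell:\ell\in C_i\},\qquad k=1 .$$

This instance can be built in polynomial time.

⇒ Given an assignment satisfying $F$, let $B=\{\alpha_\ell:\ell\text{ is true}\}$. For each true literal $\ell$, the one-formula RPF $([B])$ gives $\alpha_\ell$ degree 1 and $\alpha_{\bar\ell}$ degree 2, so it satisfies $e_\ell$. Every clause has a true literal, so $([B])$ is a solution.

⇐ Given a solution, consider the literals $\ell$ for which it satisfies $e_\ell$. Every clause contains one. No two of them are complementary, since $e_\ell$ and $e_{\bar\ell}$ require opposite strict inequalities. So some assignment makes them all true, and it satisfies $F$. □

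## 4 DISCUSSION

The proof is now complete, and nothing in this section is needed for it. It takes two ingredients from [5]: the encoding of a clause by the examples $e_\ell$, and the standard formula $[B]$. The differences are as follows.

| | Proof in [5] | Section 3 |
|---|---|---|
| Problems proved NP-complete | an auxiliary problem, then LRPF | LRPF |
| Witness | a consistent set of examples | an RPF |
| Checking the witness | find components, build the quotient graph, test acyclicity, count | evaluate, count |
| From witness to RPF | sort the quotient graph topologically, encode its classes | nothing to do |
| From assignment to RPF | select examples, prove them consistent, convert as above | write $([B])$ |

The shorter proof preserves the restrictions under which hardness holds. It uses only $k=1$ and strict examples. If we first delete the clauses containing complementary literals, then each agent's examples are all satisfied by an RPF of its own, namely $([\{\alpha_\ell:\ell\in C_i\}])$. Moreover, the argument only needs the alternatives $\alpha_\ell$ to be distinct. For a formula with $n$ variables, one attribute with $2n$ values would serve equally well, as would $\lceil\log_2 2n\rceil$ binary attributes.

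The two auxiliary results of [5], its Propositions 1 and 2, are of independent interest, and we now recover them. Given a set $\varepsilon$ of examples, say there is a *step* from $\alpha$ to $\beta$ if $\varepsilon$ contains $(\alpha,\beta,\succ)$, $(\alpha,\beta,\approx)$ or $(\beta,\alpha,\approx)$. The step is *strict* in the first case. The set $\varepsilon$ is *consistent* if no closed sequence of steps includes a strict one.

**Problem 2** (Consistent-Example-Set, or CES)**.** *For an input of LRPF, decide whether some consistent set contains at least $k$ examples of each $\varepsilon_i$.*

**Proposition 2.** *A set of examples is consistent if and only if some RPF satisfies all of them, and such an RPF can then be found in polynomial time. Consequently, CES is NP-complete.*

*Proof.* If an RPF satisfies all the examples, its degree never decreases along a step and increases along a strict step. So the set is consistent.

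Conversely, take a consistent set, and let $A$ be the set of alternatives occurring in it. For $\alpha\in A$, let $r(\alpha)$ count the members of $A$ from which $\alpha$ can be reached in zero or more steps. These numbers are computable in polynomial time. If there is a step from $\alpha$ to $\beta$, everything counted by $r(\alpha)$ is counted by $r(\beta)$. Thus an example $(\alpha,\beta,\approx)$ gives $r(\alpha)=r(\beta)$. An example $(\alpha,\beta,\succ)$ gives $r(\alpha)<r(\beta)$, because $\beta$ is counted by $r(\beta)$ but, by consistency, not by $r(\alpha)$. The RPF $([r^{-1}(1)],\dots,[r^{-1}(|A|)])$ gives each $\alpha\in A$ degree $r(\alpha)$, so it satisfies all the examples.

It follows that CES and LRPF have the same yes-instances, and Proposition 1 applies. □

## 5 RELATED WORKS

The problem and the theorem are due to Huelsman and Truszczyński [5], whose proof is the only earlier one we know. Our contribution is to remove consistency, and the graph constructions that support it, from both halves of the argument.

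The principle behind our membership proof is familiar in temporal reasoning. Bodirsky and Kára [3], for instance, recall that temporal constraint problems lie in NP because one can guess a weak order of the variables. Our $\Psi$ is such a weak order written as an RPF. Fitting a sample with a formula that lists its members is folklore in learning theory, and counting predecessors, as in Proposition 2, is a standard way to represent a finite preorder numerically.

Egalitarian aggregation has also been studied for complete rankings, where the goal is to minimize the largest Kendall tau distance to a voter. Hardness results were given by Biedl, Brandenburg and Deng [2] and by Bachmaier et al. [1], and Madarasi [7] recently proved NP-completeness for three voters. Such results give another route to the hardness of LRPF, by replacing each ranking with all of its pairwise comparisons. That route can bound the number of agents, which neither [5] nor our proof does, but it rests on more involved reductions.

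## 6 CONCLUSION

The NP-completeness of LRPF follows from two observations. Any solution can be shortened to a list of the alternatives in the input, grouped by degree. Any truth assignment can be written as an RPF with a single formula. The first observation relies on our freedom to choose the shape of the RPF. The experiments in [5] prescribe the number and sizes of the formulas, and we have not addressed that variant here.
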